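# PREDICTION INTERVALS FROM CONDITIONAL DIFFUSION MODELS WITH OPTIMALLY FEW NETWORK CALLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A conditional diffusion model is usually turned into a prediction interval by generating many responses and taking two empirical quantiles. Coverage error $\varepsilon$ then costs at least order $\varepsilon^{-2}$ calls to the score network, however fast the sampler is. In this paper, we determine how many calls are really needed. For a scalar response and a network with $L^2$ error $\varepsilon$, the answer is $\Theta(\log^2(1/\varepsilon))$. Our algorithm requires only a bounded density with a finite second moment, and no regularity of the network. The lower bound holds for all randomized adaptive algorithms, for densities of any fixed Hölder smoothness, and even when the scores are exact. We also show that the saving is special to scalar responses. In dimension two, an interval for a single coordinate already requires polynomially many calls.

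## 1 INTRODUCTION

Conditional diffusion models (CDMs) quantify uncertainty in regression by learning the whole distribution of a response given its features (Han et al., 2022). This distribution is stored implicitly, as a network that approximates the score at every noise level. A user who wants a prediction interval must extract it by calling the network, and must do so again at every test point.

The paper *Capturing Uncertainty in Regression via Conditional Diffusion Models* (Anonymous), which we call the CDM paper, analyzes the standard way of doing this. It generates $M$ scalar responses and reports their empirical quantiles. Its coverage bound has a statistical term, due to the score error, and a Monte Carlo term of order $M^{-1/2}$. Its experiments use 1000 samples and a 1000-step sampler, or a million score evaluations per interval. Faster samplers reduce the cost of each sample but leave the Monte Carlo term unchanged.

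An interval consists of only two numbers, so one may hope to avoid sampling from the network altogether. There are two obstacles. First, training controls the score only in mean square, so the network may be wrong at any particular point. Second, a quantile depends on the mass of distant modes, which the score at a small noise level barely registers. This leads to our question:

*How many calls to a mean-square accurate score network are needed to compute a prediction interval with a given coverage error?*

We show that with $N$ calls to a network of error $\eta$, the best achievable coverage error is of order
$$\eta+e^{-\Theta(\sqrt N)}.$$

We make three contributions: 1) Algorithm 1 attains coverage error $O(\varepsilon)$ with $O(\log^2(1/\varepsilon))$ calls to an $\varepsilon$-accurate network (Theorem 4.3); 2) both the number of calls and the dependence on the score error are optimal (Theorem 4.4); 3) no polylogarithmic bound is possible for vector-valued responses (Theorem 5.1).

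The best previous guarantee we know of under a mean-square assumption combines empirical quantiles with the sampler of Chen et al. (2026). That sampler uses $O(\log^3(1/\varepsilon))$ calls per scalar draw, with score error measured on a time grid. The total is $O(\varepsilon^{-2}\log^3(1/\varepsilon))$. Our bound for the whole interval is smaller than that bound for one draw.

**Notation** We write $\phi_v$ for the density of $\mathcal N(0,vI)$ and $Z$ for a standard normal variable. A prime denotes the derivative in the response variable. The Hölder norm of order $\beta>0$ is $\|\cdot\|_{\mathcal H^\beta}$. The level $\alpha\in(0,1)$ is fixed. Positive constants $c,C$ may change between occurrences and depend only on the fixed parameters of the statement at hand.

## 2 EXTENDED RELATED WORK ON SCORE QUERIES

Sampling guarantees under $L^2$ score error commonly rest on Girsanov's theorem (Chen et al., 2023), and so does ours. Samplers with polylogarithmic dependence on the accuracy were given by Chen et al. (2026) and Gatmiry et al. (2026), and for Gaussian targets by Liu (2026). Xun & Price (2026) and Wang & Zhang (2026) prove lower bounds in terms of the dimension. The latter also reconstruct scores between noise levels by polynomial fits at randomized nodes. These works concern the cost of one sample, whereas a quantile is a property of the whole distribution.

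Our algorithm borrows several numerical ideas. Clearing the denominator before fitting a ratio goes back to Levy (1959). Regression from a number of queries linear in the dimension is due to Chen & Price (2019) and Dolbeault & Cohen (2022). Refining only the samples that can still affect a quantile is the selective refinement of Elfverson et al. (2014). The new ingredient is a local reconstruction of the score that loses only a constant factor in accuracy, on regions so large that a bounded number of them suffice per noise scale.

The rate $e^{-\Theta(\sqrt N)}$ is familiar from Newman's (1964) theorem on rational approximation of $|z|$. Our lower bound needs an analogue for sums of Gaussians, which we derive from the zero count of Kalai et al. (2010). The preprint *Sharp Gaussian Approximation on the Line* (2026) also obtains approximation lower bounds from sign changes and alternation, and we claim no novelty for this lemma. The use of Gaussian priors and random signs against adaptive algorithms comes from information-based complexity (Bakhvalov, 1959; Traub et al., 1988).

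## 3 DIFFUSION-BASED PREDICTION INTERVALS WITH FEW NETWORK CALLS

Fix a test point $x_{\rm new}$, and let $P=P(\cdot\mid x_{\rm new})$ have density $p$. The coverage error of an interval $I$ is
$$\mathrm{err}(I)=|P(I)-(1-\alpha)|.$$
We use the forward process $Y_v=Y_0+W_v$, where $Y_0\sim P$ and $W$ is a Brownian motion. Its density is $p_v=p*\phi_v$, and its score is $s(y,v)=p_v'(y)/p_v(y)$. The trained network is a measurable function $\widehat s$. Its error over the noise range $[v_-,v_+]$ is
$$\mathcal E^2=\int_{v_-}^{v_+}\!\!\int|\widehat s(y,v)-s(y,v)|^2\,p_v(y)\,dy\,dv. \tag{3.1}$$

The Ornstein–Uhlenbeck process of the CDM paper takes this form after multiplying by $e^{t/2}$ and setting $v=e^t-1$. The time-integrated score error is unchanged by this substitution. In that paper's notation, the average of $\mathcal E^2$ over the features is $(T-t_0)\mathcal R(\widehat s)$.

A *call* returns $\widehat s(y,v)$ at one chosen point. We count calls and treat all other computation as free.

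**Patches.** Let $L$ be a large integer and set
$$\varepsilon=e^{-L},\qquad \kappa=10^{-6},\qquad \gamma=\kappa^5,\qquad a=\kappa\sqrt L,\qquad \Lambda=e^{L/200}.$$
Let $v_j=(1+\gamma)^jv_-$, and let $J$ be the largest index with $v_J\le v_+$. For $0\le j<J$, cut the *layer* $\mathbb R\times[v_j,v_{j+1})$ into *patches* of width $2a\sqrt{v_j}$.

To work on a patch, center it, divide $y$ by $\sqrt{v_j}$, divide $v$ by $v_j$, and multiply scores by $\sqrt{v_j}$. In these *local coordinates* the patch becomes
$$Q=[-a,a]\times[1,1+\gamma].$$
The law $P$ becomes another probability law, and the patch's contribution to (3.1) is unchanged.

Let $\mathcal G$ be the space of polynomial solutions of $\partial_vg=g''/2$ of degree at most $L$ in $y$. It has dimension $L+1$. Put
$$\mathcal K=\{g\in\mathcal G:\ \Lambda^{-1}\le g\le\Lambda\text{ on }Q\}.$$
We use the following result.

**Fact 3.1** (Dolbeault & Cohen, 2022, Theorem 1). There is a universal constant $C$ with the following property. For every measure $\mu$ and every $k$-dimensional space $\mathcal V\subset L^2(\mu)$, there are a random set of at most $Ck$ points and a map from the values of $f$ at these points to $\widetilde f\in\mathcal V$, such that for all $f\in L^2(\mu)$,
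$$\mathbb E\|f-\widetilde f\|_\mu^2\le C\min_{g\in\mathcal V}\|f-g\|_\mu^2 .$$

**Fitting a patch.** We fit the density coarsely, and then use the result to linearize the score.

1. Draw $V$ uniformly from $[1,1+\gamma]$. Independently, for $i=1,\dots,13L$, draw $y_i$ uniformly between $a\cos\frac{\pi i}{13L}$ and $a\cos\frac{\pi(i-1)}{13L}$. Compute
$$\bar g\in\arg\min_{g\in\mathcal K}\ \max_i|g'(y_i,V)-\widehat s(y_i,V)\,g(y_i,V)|.$$
2. Apply Fact 3.1 to $\widehat s$, with the probability measure $\mu\propto\bar g\,dy\,dv$ on $Q$ and the space
$$\mathcal V=\mathrm{span}\{\bar g'/\bar g\}+\{(h/\bar g)':h\in\mathcal G\}.$$
Clip the result to $[-4\sqrt L,4\sqrt L]$.

This takes $O(L)$ calls. Replacing $\mathcal K$ by a finite $\varepsilon^3$-net in $C^1(Q)$ changes nothing below and settles all questions of measurability.

Assign independent randomness to every patch in advance. The fits, mapped back to the original coordinates, define a surrogate score $\check s$ on all layers. Consider the reverse process
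$$dY^{\leftarrow}_t=\check s(Y^\leftarrow_t,v_J-t)\,dt+d\overline W_t,\qquad Y_0^\leftarrow\sim\mathcal N(0,v_J),\qquad 0\le t\le v_J-v_0. \tag{3.2}$$
Its drift is bounded and measurable, so it has a unique strong solution (Zvonkin, 1974). Let $\check P$ be its terminal law given $\check s$.

The algorithm computes two empirical quantiles of $\check P$ while fitting very few of the patches. Set $d_j=2a\sum_{i=0}^j\sqrt{v_i}$.

---

**Algorithm 1** Prediction Interval from Locally Fitted Scores

---

**Require:** network $\widehat s$, level $\alpha$, accuracy $\varepsilon=e^{-L}$, range $[v_-,v_+]$

1. Draw independent initial points and Brownian paths for $M=\lceil\varepsilon^{-2}\rceil$ particles following (3.2).
2. For each of the ranks $k=\lceil M\alpha/2\rceil$ and $k=\lceil M(1-\alpha/2)\rceil$, start with all particles active at level $v_J$. For $j=J-1,\dots,0$:
   - Let $z$ be the $k$-th smallest active position.
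   - Deactivate the particles farther than $2d_j$ from $z$. Decrease $k$ by the number deactivated on the left.
   - Fit the patches of layer $j$ that meet $[z-3d_j,z+3d_j]$.
   - Advance the active particles to level $v_j$. If one leaves this window, stop and return $\mathbb R$.

   At level $v_0$, record the $k$-th smallest active position.
3. **Return** the interval $\widehat I$ between the two recorded positions.

---

## 4 THEORY

The upper bound needs only the following condition.

**Assumption 4.1.** For a constant $B\ge2$, we have $\|p\|_\infty\le B$ and $\mathbb EY_0^2\le B$.

The heteroscedastic regression model of the CDM paper satisfies this at every test point. For the lower bound we use a much smaller class. Its members are Hölder smooth with sub-Gaussian tails, which are the properties provided by that paper's Lemma 4.3.

**Definition 4.2** (Minimax coverage error). Let $\mathcal P_\beta$ be the set of densities with
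$$\phi_1/2\le p\le2\phi_1\qquad\text{and}\qquad\|p-\phi_1\|_{\mathcal H^\beta}\le1 .$$
For a class $\mathcal P$ of densities, define
$$\mathfrak M(N,\eta;\mathcal P)=\inf\ \sup_{p\in\mathcal P,\ \widehat s:\ \mathcal E\le\eta}\mathbb E\,\mathrm{err}(\widehat I).$$
Here $\mathcal E$ is taken over $v\in(0,\infty)$. The infimum is over randomized adaptive algorithms that make at most $N$ calls and return an interval, which need not be equal-tailed or bounded.

### 4.1 COVERAGE GUARANTEE

**Theorem 4.3.** Suppose Assumption 4.1 holds, $L$ exceeds a universal constant, and
$$\varepsilon^2\le v_-\le\tfrac12,\qquad 1\le v_+\le\varepsilon^{-2}.$$
On every run, Algorithm 1 makes $O(\log(1/\varepsilon)\log(v_+/v_-))=O(\log^2(1/\varepsilon))$ calls. For every network $\widehat s$,
$$\mathbb E\,\mathrm{err}(\widehat I)\le C\Big(\mathcal E+\varepsilon^{-1/2}\mathcal E^2+v_-^{1/2}+v_+^{-1/2}\Big).$$

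The last two terms are the usual errors from early stopping and initialization. When $\mathcal E\le\sqrt\varepsilon$, the second term is at most the first. The bound then has the same order as the Girsanov bound for infinitely many samples generated with $\widehat s$.

The right side is concave in $\mathcal E^2$, so it can be averaged over the training data and the test point. With $v_\pm=\varepsilon^{\mp2}$, any training guarantee $\mathbb E\,\mathcal E^2\le\varepsilon^2$ gives expected coverage error $O(\varepsilon)$. A rate polynomial in the sample size $n$ is therefore achieved with $O(\log^2n)$ calls per interval.

**Theorem 4.4.** Let $\beta>0$, and let $\mathcal P\supseteq\mathcal P_\beta$ be any class whose members satisfy Assumption 4.1. For all $N\ge1$ and $\eta\in[0,1]$,
$$c\big(\eta+e^{-C\sqrt N}\big)\le\mathfrak M(N,\eta;\mathcal P)\le C\big(\eta+e^{-c\sqrt N}\big).$$
The lower bound $ce^{-C\sqrt N}$ remains valid when the algorithm is promised that $\widehat s=s$ everywhere.

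Thus neither exact scores nor any fixed amount of Hölder smoothness improves the order $\log^2(1/\varepsilon)$.

Randomization is essential under (3.1). Appendix E shows that every deterministic algorithm has worst-case error bounded away from zero, even when $\mathcal E=0$. This includes transporting two Gaussian quantiles with a deterministic solver for the probability flow ODE.

### 4.2 PROOF SKETCH

The first three steps below give Theorem 4.3, and the fourth gives the lower bound. Complete proofs are in the appendices.

**Step 1: Fitting one patch—a constant-factor guarantee.** Work in local coordinates, and call a patch *heavy* if $\sqrt{2\pi}\,p_1(0)\ge\varepsilon^7$. Put
$$w_Q=\int_Qp_v\,dy\,dv,\qquad \mathcal E_Q^2=\int_Q(\widehat s-s)^2p_v\,dy\,dv .$$

**Lemma 4.5.** For each heavy patch there is an event, called *success*, such that
$$\mathbb P(\text{failure})\le\Lambda^{63}\,\frac{\mathcal E_Q^2}{w_Q},\qquad 
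\mathbb E\Big[\mathbf 1_{\text{success}}\int_Q(\check s-s)^2p_v\,dy\,dv\Big]\le C\big(\mathcal E_Q^2+\varepsilon^4w_Q\big).$$

The score can change abruptly between modes, so we approximate the density by a polynomial instead. The heat equation reduces the number of unknowns on the two-dimensional patch to $L+1$. The first stage of the fit loses a power of $\Lambda$. The second stage sees this error only through its square, which absorbs the loss. See Appendix A.

**Step 2: Assembling the patches—distribution error.** Patches that are not heavy, or that fail, are rarely visited. Girsanov's theorem handles the others.

**Lemma 4.6.** Under the conditions of Theorem 4.3,
$$\mathbb E\,\mathrm{TV}(\check P,p_{v_-})\le C\big(\mathcal E+\varepsilon^{-1/2}\mathcal E^2+\varepsilon+v_+^{-1/2}\big).$$

See Appendix B.

**Step 3: Selecting the quantiles—number of calls.** From level $v_{j+1}$ onward, a particle is very unlikely to move more than $d_j$. This distance is a bounded number of patch widths.

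**Lemma 4.7.** Under the conditions of Theorem 4.3, Algorithm 1 fits $O(J)$ patches. With probability at least $1-C\varepsilon$, it returns exactly the two prescribed order statistics of the $M$ particles run to completion under (3.2).

See Appendix C.

**Step 4: Limits of any algorithm—approximating a step by Gaussians.** An exact call is determined by two integrals of $p$, against a Gaussian and its derivative. Coverage is the integral of $p$ against an indicator. Under a Gaussian prior on $p$, the remaining uncertainty is a distance from that indicator to the span of the queried functions.

**Lemma 4.8.** For all sufficiently large integers $m$, every function
$$G(z)=c_0+\sum_{i=1}^{m^2}(a_i+b_iz)\,\phi_{u_i}(z-y_i)$$
with arbitrary real coefficients, centers and positive variances satisfies
$$\int_{e^{-16m}\le|z|\le1}(G(z)-\operatorname{sign}z)^2\,dz\ge e^{-32m}.$$

The lemma is proved in Appendix D, and Theorem 4.4 in Appendix E.

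## 5 VECTOR-VALUED RESPONSES

The CDM paper expects its method to extend to vector responses without much difficulty. The cost of sampling does extend smoothly, but the optimal cost of an interval does not.

Let the response lie in $\mathbb R^D$, and let a call return the whole score vector. Suppose we want an interval for the first coordinate only. Define $\mathcal P_\beta$ on $\mathbb R^D$ as before, and write $\mathfrak M_D$ for the minimax coverage error.

**Theorem 5.1.** Let $D\ge2$ and $\beta,A,\delta>0$. For all sufficiently large $N$,
$$\mathfrak M_D(N,N^{-A};\mathcal P_\beta)\ge N^{-\frac12-\frac{\beta+1}{D-1}-\delta}.$$

The boundary of the prediction set now consists of hyperplanes, and it meets polynomially many patches at small noise levels. The exponent tends to the Monte Carlo exponent $1/2$ as $D$ grows. For coordinatewise intervals, $D$ scalar networks can therefore be far cheaper to query than one equally accurate joint network. The proof is in Appendix F.

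## 6 CONCLUSION AND LIMITATION

We have shown that $\Theta(\log^2(1/\varepsilon))$ network calls are necessary and sufficient to compute a scalar prediction interval with coverage error $O(\varepsilon)$. The Monte Carlo cost of diffusion-based intervals can be removed at a constant-factor price in accuracy.

The result concerns network calls, not running time. Algorithm 1 simulates $\varepsilon^{-2}$ particles exactly under the fitted score, its constants are very large, and we report no experiments. Choosing $\varepsilon$ requires a rough upper bound on the score error. The lower bound is for nonparametric classes: if the response is known to be Gaussian, two exact calls determine its law. Finally, we have not identified the constant in the exponent of Theorem 4.4, nor proved an upper bound matching Theorem 5.1.

## A PROOF OF LEMMA 4.5

We work in local coordinates. We take $L$ so large that $\Lambda$ dominates the fixed polynomials in $L$ that occur below. Let $Q^+=[-2a,2a]\times[1,1+\gamma]$ and $u(y,v)=p_v(y)/p_1(0)$.

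**Lemma A.1.** If the patch is not heavy, then $p_1\le\varepsilon^6$ on $[-2a,2a]$. If it is heavy, then:

(i) $|s|\le4\sqrt L$ and $2/\Lambda\le u\le\Lambda/2$ on $Q^+$;

(ii) some $g_*\in\mathcal K$ satisfies $u/2\le g_*\le2u$ and $|g_*'/g_*-s|\le\varepsilon^2$ on $Q$.

*Proof.* Define $H>0$ by
$$e^{-H(y,v)}=\sqrt{2\pi v}\,p_v(y)=\mathbb E\,e^{-(y-Y_0)^2/(2v)} .$$
Since $vs=\mathbb E[Y_0-y\mid Y_v=y]$, Jensen's inequality gives
$$e^{vs^2/2}\le\mathbb E\big[e^{(y-Y_0)^2/(2v)}\mid Y_v=y\big]=e^{H},$$
as in Jiang & Zhang (2009). Because $s=-H'$, it follows that
$$|s|\le\sqrt{2H/v},\qquad\text{and}\qquad\sqrt{2H(\cdot,v)}\ \text{ is }v^{-1/2}\text{-Lipschitz}. \tag{A.1}$$
For $v\ge1$, Jensen's inequality and monotonicity also give $H(y,1)/v\le H(y,v)\le H(y,1)$.

The patch is heavy exactly when $H(0,1)\le7L$. If it is not, (A.1) gives $H(y,1)\ge6L$ for $|y|\le2a$, which is the first claim. If it is heavy, then $H\le8L$ on $Q^+$. Hence $|s|\le4\sqrt L$ there, and
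$$|\log u|\le8\kappa L+8\gamma L+\gamma/2\le9\kappa L .$$
This proves (i).

The function $p_1$ is entire and satisfies $|p_1(z)|\le e^{|z|^2/2}$. By Cauchy's estimate, its Taylor coefficients obey $|c_k|\le(e/k)^{k/2}$. With $U=y+\sqrt{v-1}\,Z$, we have $p_v(y)=\mathbb E\,p_1(U)$. Define
$$g_*(y,v)=\frac1{p_1(0)}\sum_{k\le L}c_k\,\mathbb EU^k\ \in\ \mathcal G .$$
For $k>L$ and $(y,v)\in Q$, we have $(\mathbb E|U|^k)^{1/k}\le a+\sqrt{\gamma k}\le2\kappa\sqrt k$. Since $2\sqrt e\,\kappa\le e^{-11}$,
$$|u-g_*|+|u'-g_*'|\le\sqrt{2\pi}\,\varepsilon^{-7}\sum_{k>L}\big(e^{-11k}+\sqrt{ek}\,e^{-11(k-1)}\big)\le\varepsilon^3 .$$
Together with (i), this gives $u/2\le g_*\le2u$, and so $g_*\in\mathcal K$. Finally,
$$\Big|\frac{g_*'}{g_*}-s\Big|=\frac{|(g_*'-u')-s(g_*-u)|}{g_*}\le\Lambda(1+4\sqrt L)\varepsilon^3\le\varepsilon^2.\qquad\square$$

**Lemma A.2.** For all $g\in\mathcal G$ and $V\in[1,1+\gamma]$,
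$$\sup_Q(|g|+|g'|)\le\Lambda\sup_{|y|\le a}|g(y,V)| .$$

*Proof.* Normalize the supremum on the right to be 1. Polynomial solutions of the heat equation satisfy
$$g(y,v)=\mathbb E\,g(y+\sqrt{v-V}\,Z,\,V),$$
with an imaginary square root when $v<V$.

Let $z\in\mathbb C$ be at distance $ad$ from $[-a,a]$. Bernstein's bound on the growth of polynomials gives
$$\log|g(z,V)|\le L\operatorname{arccosh}(1+d)\le L\sqrt{2d}\le\kappa L+\frac{Ld}{2\kappa}.$$
On $Q$ we use this with $d\le\sqrt\gamma\,|Z|/a$, and obtain
$$|g|\le e^{\kappa L}\,\mathbb E\,e^{\sqrt{\kappa L}\,|Z|/2}\le2e^{2\kappa L}.$$
Markov's inequality for polynomials gives $\sup_Q|g'|\le(L^2/a)\sup_Q|g|$. $\square$

*Proof of Lemma 4.5.* We may assume that $\Delta^2:=\mathcal E_Q^2/w_Q$ is finite.

**The success event.** Let $\xi=\max_i|\widehat s-s|(y_i,V)$. Each sampling cell has length at least $2a/(13L)^2$. By Lemma A.1(i),
$$\mathbb E\xi^2\le\frac{(13L)^2}{|Q|}\int_Q(\widehat s-s)^2\le(13L)^2\Lambda^2\Delta^2\le\Lambda^3\Delta^2. \tag{A.2}$$
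Define success as $\xi\le\Lambda^{-30}$. Markov's inequality gives the claimed failure probability.

**Error of the first stage.** Put $\zeta=\xi+\varepsilon^2$. At the sample points, $|g_*'-\widehat sg_*|\le\Lambda\zeta$. By minimality, the same bound holds for $\bar g$. Hence the Wronskian
$$\Omega=\bar g'g_*-\bar gg_*'=g_*(\bar g'-\widehat s\bar g)-\bar g(g_*'-\widehat sg_*)$$
is at most $2\Lambda^2\zeta$ in absolute value at these points.

The function $\theta\mapsto\Omega(a\cos\theta,V)$ is a trigonometric polynomial of degree at most $2L$. By Bernstein's inequality, its derivative is bounded by $2L$ times its supremum. Every $\theta\in[0,\pi]$ is within $\pi/(13L)$ of a sampled angle, and $2\pi/13<1/2$. Therefore $|\Omega(\cdot,V)|\le4\Lambda^2\zeta$ on $[-a,a]$.

Let $b=(g_*/\bar g)(0,V)\ge\Lambda^{-2}$ and $h=g_*/b-\bar g\in\mathcal G$. Integrating $(g_*/\bar g)'=-\Omega/\bar g^2$ gives $|h(\cdot,V)|\le4a\Lambda^7\zeta$. By Lemma A.2, on $Q$ we have $|h|+|h'|\le4a\Lambda^8\zeta$ and $|\bar g'|\le\Lambda^2$. So $r=h/\bar g$ satisfies
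$$g_*=b\,\bar g\,(1+r),\qquad |r|,\,|r'|\le\Lambda^{13}\zeta\quad\text{on }Q .$$

**Error of the second stage.** On success, $\zeta\le2\Lambda^{-30}$ and $|r|\le1/2$. The function $f=\bar g'/\bar g+r'$ belongs to $\mathcal V$, and
$$\Big|\frac{g_*'}{g_*}-f\Big|=\frac{|rr'|}{1+r}\le2\Lambda^{26}\zeta^2\le\Lambda^{-2}\zeta .$$
Thus $|s-f|\le\Lambda^{-2}\xi+2\varepsilon^2$ on $Q$.

Moreover, $u/(b\bar g)\in[1/4,3]$. So $\mu$ is within a factor 12 of the probability measure $\nu=p_v\,dy\,dv/w_Q$ on $Q$. Condition on a successful first stage, and let $\widetilde s$ be the fit before clipping. Since $\|\widehat s-s\|_\nu=\Delta$, Fact 3.1 gives
$$\mathbb E\|\widetilde s-s\|_\nu^2\le2\Delta^2+C\|\widehat s-f\|_\nu^2\le C(\Delta^2+\Lambda^{-4}\xi^2+\varepsilon^4).$$
Clipping cannot increase the error, because $|s|\le4\sqrt L$. Average over the first stage using (A.2), and multiply by $w_Q$. $\square$

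## B PROOF OF LEMMA 4.6

Condition on all the fits. Call a patch *bad* if it is not heavy or if it fails. We compare three laws on paths from level $v_J$ to level $v_0$:

- $\mathbf P$ is the time reversal of the forward process. It starts from $p_{v_J}$ and has drift $s$.
- $\check{\mathbf P}$ is the law of (3.2).
- $\mathbf P^\circ$ is the law of (3.2) with $\check s$ replaced by $s$ on bad patches.

By (A.1), all drifts have at most linear growth, so Girsanov's theorem applies. Let $F$ be the event that the path meets a bad patch. The Girsanov densities of $\check{\mathbf P}$ and $\mathbf P^\circ$ agree outside $F$. Therefore
$$\mathrm{TV}(\mathbf P,\check{\mathbf P})=\int(d\mathbf P-d\check{\mathbf P})_+\le\mathbf P(F)+\mathrm{TV}(\mathbf P,\mathbf P^\circ). \tag{B.1}$$

**Upper bound for the second term.** By convexity, $\mathrm{KL}(p_{v_J}\|\phi_{v_J})\le B/(2v_J)$. Hence
$$\mathrm{KL}(\mathbf P\|\mathbf P^\circ)\le\frac B{2v_J}+\frac12\sum_{Q\text{ not bad}}\int_Q(\check s-s)^2p_v\,dy\,dv .$$
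The masses $w_Q$ sum to $\gamma$ in each layer, and $J\le CL$. Lemma 4.5 and Pinsker's inequality give
$$\mathbb E\,\mathrm{TV}(\mathbf P,\mathbf P^\circ)\le C(v_+^{-1/2}+\mathcal E+\varepsilon).$$

**Upper bound for the first term.** The probability that a Brownian motion moves more than $a\sqrt{v_j}$ from its starting point during layer $j$ is at most
$$2e^{-a^2/(2\gamma)}\le\varepsilon^4. \tag{B.2}$$
Exclude these events for the forward process, at a total cost of $J\varepsilon^4$. A path that meets a patch then has $|Y_1|\le2a$ in that patch's local coordinates.

For a heavy patch, Lemma A.1(i) bounds the probability of this by $\Lambda^3w_Q$. By Lemma 4.5, the expected contribution of all failed patches is at most
$$\sum_Q\Lambda^{66}\mathcal E_Q^2\le\varepsilon^{-1/2}\mathcal E^2 .$$

Now suppose that the path meets a patch of layer $j$ that is not heavy. By Lemma A.1, $X=Y_{v_j}/\sqrt{v_j}$ lands where its density is at most $\varepsilon^6$. Since $\mathbb EX^2\le1+B\varepsilon^{-2}$, this has probability at most
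$$\mathbb P(|X|>\varepsilon^{-2})+2\varepsilon^{-2}\varepsilon^6\le C\varepsilon^2 .$$
Summing over layers gives $\mathbb E\,\mathbf P(F)\le\varepsilon^{-1/2}\mathcal E^2+C\varepsilon$. Substitute both bounds in (B.1) and pass to the terminal marginals. $\square$

## C PROOFS OF LEMMA 4.7 AND THEOREM 4.3

*Proof of Lemma 4.7.* The levels are geometric, so $d_j\le Ca\sqrt{v_j}$. Each window therefore meets $O(1)$ patches of its layer.

Run all $M$ particles to completion for the purpose of the analysis. In layer $j$, the drift moves a particle by at most $4\sqrt{L/v_j}\cdot\gamma v_j\le a\sqrt{v_j}$. By (B.2), with probability at least $1-MJ\varepsilon^4\ge1-C\varepsilon$, every Brownian displacement within layer $j$ is also at most $a\sqrt{v_j}$, for every $j$. On this event, each particle stays within $d_j$ of its position at level $v_{j+1}$ for the rest of its path.

At step $j$, the $k$-th smallest terminal position among the active particles therefore lies in $[z-d_j,z+d_j]$. A deactivated particle ends strictly outside this interval, on the side where it was deactivated. Removing it and adjusting $k$ preserves the target order statistic. The remaining particles stay in the fitted window, so the algorithm does not stop early. Induction over the layers completes the proof. $\square$

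*Proof of Theorem 4.3.* The algorithm makes $O(LJ)$ calls, and $J=O(\log(v_+/v_-))$.

Given $\check s$, the completed particles are i.i.d. from $\check P$, which has a density. The $\check P$-mass to the left of the $k$-th order statistic is $\mathrm{Beta}(k,M+1-k)$. So the $\check P$-mass between the two order statistics differs from $1-\alpha$ by $O(M^{-1/2})=O(\varepsilon)$ in expectation.

The distribution functions of $p$ and $p_{v_-}$ differ by at most $B\sqrt{v_-}$. Hence every interval $I$ satisfies
$$|P(I)-\check P(I)|\le2B\sqrt{v_-}+\mathrm{TV}(\check P,p_{v_-}).$$
Apply Lemmas 4.6 and 4.7, and use $\varepsilon\le\sqrt{v_-}$. $\square$

## D PROOF OF LEMMA 4.8

A nonzero linear combination of $k$ Gaussian densities with distinct variances has at most $2(k-1)$ real zeros (Kalai et al., 2010, Proposition 7 of the full version). Strict sign changes survive small perturbations. Consequently, *a pointwise limit of linear combinations of $k$ Gaussians has at most $2(k-1)$ sign changes*, whether or not the variances are distinct.

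**An oscillating comparison function.** Let $\psi(x)=e^{-x}(1-\exp(-e^{2x}))$. Then $0\le\psi(x)\le e^{-|x|}$ and $|\psi'(x)|\le3e^{-|x|}$. Substituting $t=e^x$ and integrating by parts gives
$$\widehat\psi(\omega)=\int\psi(x)e^{-i\omega x}dx=\frac{\Gamma((1-i\omega)/2)}{1+i\omega},\qquad|\widehat\psi(\omega)|^2=\frac{\pi}{(1+\omega^2)\cosh(\pi\omega/2)} .$$
The function
$$\Theta(x)=\frac1m\sum_{k\in\mathbb Z}\psi(x+k/m)-\sqrt\pi$$
has period $1/m$, mean zero and Lipschitz constant at most 9. Its first Fourier coefficient is $\widehat\psi(2\pi m)$. Since $\pi^2/2<5$, this has modulus at least $8e^{-5m}$ for large $m$.

The positive and negative parts of $\Theta$ therefore each have mean at least $4e^{-5m}$. So there is an interval of length $e^{-5m}/9$ on which $\Theta\ge3e^{-5m}$, and another on which $\Theta\le-3e^{-5m}$. Their periodic translates alternate, and at least $32m^2-2$ consecutive ones lie in $[-16m,0]$. Call the images of these under $x\mapsto e^x$ and $x\mapsto-e^x$ the *test intervals*. Each has length at least $e^{-21m}/9$.

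Now set
$$S(z)=\frac1m\sum_{k=-6m^2}^{22m^2}e^{-k/m}\big(1-\exp(-e^{2k/m}z^2)\big).$$
Then $S(z)/|z|$ is a truncation of the series defining $\Theta(\log|z|)+\sqrt\pi$. For $e^{-16m}\le|z|\le1$, the omitted terms sum to at most $2e^{-6m}$.

**Counting sign changes.** Suppose every test interval contains a point where $|G(z)-\operatorname{sign}z|<e^{-5m}$. Let $R(z)=S(z)-\sqrt\pi\,zG(z)$. At such points,
$$\Big|\frac{R(z)}{|z|}-\Theta(\log|z|)\Big|<2e^{-6m}+\sqrt\pi\,e^{-5m}<3e^{-5m}.$$
So $R$ has at least $2(32m^2-3)=64m^2-6$ sign changes.

On the other hand, a quadratic times a Gaussian is a limit of combinations of three translates of that Gaussian. An affine function is a limit of combinations of two wide Gaussians. Thus $R$ is a limit of combinations of $(28m^2+1)+3m^2+2$ Gaussians, and it has at most $62m^2+4$ sign changes. This is a contradiction for $m\ge3$.

Hence $|G-\operatorname{sign}|\ge e^{-5m}$ throughout some test interval. The integral is at least $e^{-31m}/9\ge e^{-32m}$. $\square$

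## E PROOF OF THEOREM 4.4

For the upper bound, apply Theorem 4.3 with $L=\lfloor\min\{c\sqrt N,\log(1/\eta)\}\rfloor$ and $v_\pm=\varepsilon^{\mp2}$. If this $L$ is below the required constant, the bound is trivial. We turn to the lower bounds.

**Regular intervals.** Let $\ell=(1-\alpha)/4$ and $c_\alpha=\min\{\alpha,1-\alpha\}/2$. Choose $K\ge2$ with $2\mathbb P(|Z|>K-1)\le c_\alpha$. Call an interval *regular* if it has length at least $2\ell$ and an endpoint $q\in[-K+1,K-1]$.

If $p\le2\phi_1$, every other interval has mass at most $(1-\alpha)/2$ or at least $1-\alpha/2$. Its coverage error is therefore at least $c_\alpha$.

**The prior.** Let $m\ge m_1$ be an integer, where $m_1$ is a large constant, and let $\eta'\in(0,1]$. Put $\tau=e^{-32m}$ and $\lambda=c_1\eta'\tau^{\lceil\beta\rceil+1}$. For a Brownian bridge $b$ on $[-K,K]$, set $p=\phi_1+h$, where
$$h(y)=\lambda\int\phi_{\tau^2}(y-z)\,db(z)=\lambda\int\phi'_{\tau^2}(y-z)\,b(z)\,dz .$$
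Then $\int h=0$. Choose a constant $b_0$ such that the event $F=\{\|b\|_\infty\le b_0\}$ has probability at least $3/4$.

On $F$, we have $\|h^{(j)}\|_\infty\le C\lambda\tau^{-j-1}$ for $j\le\lceil\beta\rceil$. For $|y|>2K$, we also have $|h(y)|\le\lambda b_0\,\phi_{\tau^2}(|y|-K)$. Together these give $|h|\le C\lambda\tau^{-1}\phi_1$. So, for small $c_1$,
$$p\in\mathcal P_\beta\quad\text{and}\quad|h|\le\eta'\phi_1/2\qquad\text{on }F. \tag{E.1}$$

For bounded $f$, the variables $\int fh$ are jointly Gaussian, with
$$\operatorname{Var}\int fh=\lambda^2\min_{c\in\mathbb R}\int_{-K}^K(f*\phi_{\tau^2}-c)^2. \tag{E.2}$$

**Exact scores.** Take $\eta'=1$ and $m=\max\{m_1,\lceil\sqrt N\rceil\}$. Fix the algorithm's internal randomness. At a call $(y,v)$, reveal both
$$\int\phi_v(y-z)h(z)\,dz\qquad\text{and}\qquad\int\phi_v'(y-z)h(z)\,dz .$$
These determine the reply $p_v'(y)/p_v(y)$. Outside $F$ the denominator may vanish, and we then reply 0. We do not condition on $F$.

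Each pair of revealed linear functionals is determined by the earlier observations. By induction, the posterior is the Gaussian law obtained by treating the realized functionals as fixed. Given the transcript, the output $I$ is fixed, and $\int_Ip$ is Gaussian with variance
$$\sigma_I^2=\min_f\operatorname{Var}\int(\mathbf 1_I-f)h .$$
Here $f$ ranges over the span of the at most $2N$ revealed test functions.

Suppose $I$ is regular, with endpoint $q$. The set $\{\ell e^{-16m}\le|z-q|\le\ell\}$ lies in $[-K,K]$. On this set,
$$\mathbf 1_I(z)=\frac{1\pm\operatorname{sign}(z-q)}2,\qquad|\mathbf 1_I*\phi_{\tau^2}-\mathbf 1_I|\le2\exp(-\ell^2e^{32m}/2).$$
The function $f*\phi_{\tau^2}+c$ has the form in Lemma 4.8. That form is preserved by affine changes of the variable and of the values. So (E.2) and Lemma 4.8 give
$$\sigma_I\ge\lambda\Big(\tfrac12\sqrt\ell\,e^{-16m}-2\exp(-\ell^2e^{32m}/2)\Big)\ge\lambda e^{-17m}.$$

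A Gaussian variable falls within a quarter of its standard deviation of a given number with probability less than $1/4$. Thus, with probability at least $1/2$, the event $F$ holds and
$$\mathrm{err}(I)\ge\min\{c_\alpha,\lambda e^{-17m}/4\}. \tag{E.3}$$
Average over the internal randomness. Some $p\in\mathcal P_\beta$ then has expected error at least $ce^{-C\sqrt N}$.

**Inexact scores.** Let $\eta>0$, and take $\eta'=\eta$ and $m=m_1$. Use the network $\widehat s(y,v)=-y/(1+v)$, which is the score belonging to $\phi_1$.

For a Gaussian density $g$, and a density $p$ with finite second moment, de Bruijn's identity (see Verdú, 2010) and the bound $\mathrm{KL}\le\chi^2$ give
$$\int_0^\infty\!\!\int\Big|\nabla\log\frac{p*\phi_v}{g*\phi_v}\Big|^2(p*\phi_v)\,dy\,dv=2\,\mathrm{KL}(p\|g)\le2\,\Big\|\frac pg-1\Big\|_\infty^2. \tag{E.4}$$
By (E.1), $\mathcal E\le\eta$ on $F$. The replies do not depend on $h$, so (E.3) holds with no revealed functionals, however many calls are made. The worst-case error is therefore at least $c\eta$. Averaging the two lower bounds completes the proof. $\square$

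**Deterministic algorithms.** Run a deterministic algorithm on $-y/(1+v)$. By the last argument with $\eta=1$, its output has error at least $c$ for some $p\in\mathcal P_\beta$. Change the true score of $p$ to $-y/(1+v)$ at the finitely many queried points. This network has $\mathcal E=0$ and produces the same output.

## F PROOF OF THEOREM 5.1

Fix a small $t\in(0,1/8)$ and a large integer $r$. Constants may depend on both. Let $\sigma>0$ be small, and let $K$ be as in Appendix E.

**The densities.** Choose $\chi\in C_c^\infty(\mathbb R)$ equal to 1 on $[-1,1]$, with vanishing moments of orders $0,\dots,r$. Such a function is obtained by adding to a cutoff a correction supported in $[2,3]$. Choose $\omega\in C_c^\infty(\mathbb R^{D-1})$ with integral 1, and put $h(z)=\chi'(z_1)\,\omega(z_2,\dots,z_D)$.

For $k\in\mathbb Z^D$ with $\sigma k\in[-K,K]^D$, set
$$h_k(z)=c_1\sigma^\beta h(z/\sigma-k),\qquad p^\theta=\phi_1+\sum_k\theta_kh_k .$$
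The supports have bounded overlap and lie in a fixed ball. So, for small $c_1$, we have $p^\theta\in\mathcal P_\beta$ whenever all $\theta_k\in\{-1,0,1\}$. The true density has independent uniform signs $\theta_k$.

**The network.** Let $\rho=\sigma^{1-t}$ and $\bar\rho=\sigma^{1-2t}$. For $v>\rho^2$, let $\widehat s(y,v)=-y/(1+v)$. For $v\le\rho^2$, let $\widehat s(y,v)$ be the score at $(y,v)$ of $p^{\theta(y)}$. Here $\theta(y)$ is obtained by setting $\theta_k=0$ whenever $|\sigma k-y|>\bar\rho$.

**Score error for $v>\rho^2$.** The vanishing moments give $p^\theta-\phi_1=\sigma^r\partial_1^rU$, where $U$ is uniformly bounded and supported in a fixed ball. Moving the derivatives onto the Gaussian kernel yields
$$|(p^\theta-\phi_1)*\phi_{\rho^2}|\le C(\sigma/\rho)^r\phi_{1+\rho^2}.$$
By (E.4), this range contributes at most $C\sigma^{2tr}$ to $\mathcal E^2$.

**Score error for $v\le\rho^2$.** Fix $y$. The function $u=p^\theta-p^{\theta(y)}$ is bounded. Its support lies in a fixed ball and at distance at least $\bar\rho/2$ from $y$. So $u_v=u*\phi_v$ satisfies
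$$|u_v(y)|+|\nabla u_v(y)|\le Cv^{-(D+1)/2}e^{-\bar\rho^2/(32v)}e^{-|y|^2}\le C\sigma^re^{-|y|^2}.$$
At $y$ we have $s-\widehat s=(\nabla u_v-\widehat s\,u_v)/p^\theta_v$. Also, $p_v^\theta\ge\phi_{1+v}/2$ and $|\widehat s|\le C(|y|+\sigma^{-1})$. Hence $|s-\widehat s|\le C\sigma^{r-1}$. Combining the two ranges, $\mathcal E\le C\sigma^{tr}$ for every $\theta$.

**Unrevealed signs.** Each call depends on at most $C_2\sigma^{-2tD}$ signs, which we reveal to the algorithm. Choose $\sigma$ by
$$C_2N\sigma^{-2tD}=\tfrac12\sigma^{-(D-1)},\qquad\text{so that}\qquad\sigma\asymp N^{-1/(D-1-2tD)} .$$
Given the transcript, the unrevealed signs remain independent and uniform. If the output $I$ is not regular, its error is at least $c_\alpha$.

Otherwise, let $q$ be its endpoint in $[-K+1,K-1]$. At least $\sigma^{-(D-1)}$ indices satisfy $|q/\sigma-k_1|\le1$. For each of them, the other endpoint misses the support of $h_k$, and so
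$$\Big|\int_{z_1\in I}h_k\Big|=c_1\sigma^{\beta+D}.$$
At least half of these signs are unrevealed. By symmetry and Khintchine's inequality, the conditional expected error is at least
$$c\,\sigma^{\beta+D}\sigma^{-(D-1)/2}\asymp N^{-\frac{\beta+(D+1)/2}{D-1-2tD}}.$$
As $t\to0$, the fraction in the exponent tends to $\frac12+\frac{\beta+1}{D-1}$. Choose $t$ so that it is within $\delta/2$ of this limit. Then choose $r$ so that $C\sigma^{tr}\le N^{-A}$ for all large $N$. $\square$
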